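# The Atomic Norm of Low Rank Collective Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

The nuclear norm is a useful surrogate for rank because every matrix of rank $R$ satisfies $\|X\|_*^2\le R\|X\|_F^2$. We ask what replaces the factor $R$ for the collective-matrix atomic norm studied by Gunasekar, Yamada, Yin and Chang. Let $\Psi_R(\mathcal G)$ be the best factor for an entity–relationship graph $\mathcal G$. For bipartite graphs it is governed by $\nu$, the size of a largest uniquely restricted matching. We prove that $\Psi_1=\nu$, and we bound $\Psi_R$ by an explicit function of $\nu$ and $R$, whatever the number of entity types, their sizes, or the conditioning of the factors. The dependence on $\nu$ changes at rank three. Every bipartite graph has $\Psi_2=O(\nu\log^2(2\nu))$, while graphs built from points and lines in the plane have $\Psi_3\ge\nu^{16/15-o(1)}$. Finally, we characterize the families of graphs, bipartite or not, on which $\Psi_R$ stays bounded. Odd cycles enter through the Lovász theta number.

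## 1 Introduction

Relational data often consist of several matrices, called *views*, each relating two of $K$ *entity types*. The views are the edges of a graph $\mathcal G$ on the types. In a joint low rank model, type $k$ has a factor $U_k$ with $R$ columns, and the view between $k$ and $l$ equals $U_kU_l^\top$. Gunasekar et al. [11], following Bouchard et al. [5], estimate such a *collective matrix* by using an atomic norm in place of its rank.

For a single matrix, this substitution rests on the inequality $\|X\|_*\le\sqrt R\,\|X\|_F$, which places low rank matrices in a small nuclear norm ball. We study the corresponding question for collective matrices: *on which graphs does low collective rank force a small atomic norm, and how small?* The analysis in [11] does not meet this question, because its incoherence assumption already implies such a bound for the ground truth (Sec. 3.2).

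Three difficulties are absent for a single matrix.

(a) Filling in the missing views from the factors does not help. The partial matrix $\left(\begin{smallmatrix}1&?\\ \epsilon&1\end{smallmatrix}\right)$ has rank one, but its only rank-one completion contains $1/\epsilon$.

(b) Treating the views or the types separately loses a factor that grows with $K$, even when almost every possible view is present.

(c) When $\mathcal G$ has odd cycles, the atomic "norm" is not symmetric.

Our contributions are as follows.

(i) For bipartite graphs we find the exact constant at rank one, and a bound at every rank that does not involve $K$ (Theorem 1). Both depend on one graph parameter $\nu$.

(ii) The natural guess for the constant is $R\nu$. We prove that it is correct up to logarithms at rank two, and wrong by a power of $\nu$ from rank three onwards (Theorem 2).

(iii) We determine what must replace the bipartiteness assumption of [11] for the constant to stay bounded (Theorem 3).

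Collective factorization goes back to Singh and Gordon [17]. Alaya and Klopp [1] obtain sharp rates when all views share their rows. In that case the collection is a single matrix and the constant is $R$. Recovery from deterministic or blockwise patterns is studied in [9, 13, 18], under assumptions on the pattern and on the matrix. Cosse and Demanet [7] observe that a minimum nuclear norm completion of a rank-one partial matrix can have higher rank. Our constant is an analogue of the compatibility constant of Negahban et al. [15]. We know of no earlier bound on it for general graphs beyond the elementary estimate (5).

The proofs borrow several ideas. The parameter $\nu$ is that of Golumbic, Hirst and Lewenstein [10]. The rank-one bound is related to an inequality of Alon et al. [2] involving acyclic subgraphs, and our random pivots resemble adaptive sampling [8]. The rank-three example is analyzed by the high–low method of Roth [16] and of Guth, Solomon and Wang [12], in the way Cohen, Pohoata and Zakharov [6] use it to bound incidences from below. Here the incidences must respect an ordering, and the graph must be specially rounded for the method to apply.

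## 2 Collective–Matrix Structure

### 2.1 Basic Notations

The nuclear, spectral and Frobenius norms are $\|\cdot\|_*$, $\|\cdot\|_2$ and $\|\cdot\|_F$. The principal submatrix of $Q$ on an index set $S$ is $Q[S]$. In estimates, $c$ and $C$ denote positive absolute constants.

A *pattern* is a set $E\subseteq I\times J$ of matrix positions. Row $i$ and column $j$ are *adjacent* if $(i,j)\in E$, and $S_i$ is the set of columns adjacent to $i$. For $X\in\mathbb R^{I\times J}$, put
$$\|X\|_E^2=\sum_{(i,j)\in E}X_{ij}^2,\qquad \|X\|_{*,E}=\min\{\|A\|_*: A=X\text{ on }E\}.$$
Duality of the nuclear and spectral norms gives
$$\|X\|_{*,E}=\max\{\langle X,Y\rangle: \|Y\|_2\le1,\ Y=0\text{ outside }E\}.\tag{1}$$

### 2.2 Rank and Atomic Norm

Let $\mathcal G$ be a simple graph on $K$ types with at least one edge. Type $k$ has $n_k$ instances, and $N=\sum_k n_k$. A collective matrix $\mathcal X$ has one view $X_{kl}=X_{lk}^\top\in\mathbb R^{n_k\times n_l}$ for each edge $kl$. Its squared Frobenius norm is the sum of $\|X_{kl}\|_F^2$ over the edges. Its *rank* is the least $R$ for which $X_{kl}=U_kU_l^\top$ on all edges, with $U_k\in\mathbb R^{n_k\times R}$.

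The *atomic norm* is the gauge of the convex hull of the collective matrices cut out of the matrices $uu^\top$, for unit vectors $u\in\mathbb R^N$. Equivalently,
$$\|\mathcal X\|_{\mathscr A}=\min\{\operatorname{tr}Z:\ Z\succeq0,\ \text{block }(k,l)\text{ of }Z\text{ is }X_{kl}\text{ for every edge }kl\}.\tag{2}$$
The diagonal of $Z$ is unconstrained, so this convex function is finite and hence continuous.

If $\mathcal G$ is bipartite, use the instances on one side as rows and those on the other as columns. The views then specify a rectangular matrix $X$ on a pattern $E$. The collective rank is the least rank of a completion. The least trace of a positive semidefinite matrix with off-diagonal block $A$ is $2\|A\|_*$, so
$$\|\mathcal X\|_{\mathscr A}=2\|X\|_{*,E},\qquad\|\mathcal X\|_F=\|X\|_E.\tag{3}$$

### 2.3 Triangular Matchings

**Definition 1.** A *triangular matching* in $E$ is a sequence $(i_1,j_1),\dots,(i_m,j_m)\in E$ with $(i_s,j_t)\notin E$ whenever $s<t$. The greatest possible length is $\nu(E)$.

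The rows of a triangular matching have distinct neighborhoods, and so do its columns. Hence duplicating rows or columns does not change $\nu$. Passing to a submatrix does not increase it.

For bipartite $\mathcal G$, let $\nu(\mathcal G)$ be the value for its biadjacency pattern. This is the size of a largest uniquely restricted matching [10]. It equals $\nu(E)$ for the pattern in (3), whatever the sizes $n_k$. For an arbitrary graph, let $\bar\nu(\mathcal G)$ be the value for its $K\times K$ adjacency pattern.

**Remarks.**

1. If no $t\times t$ submatrix misses $E$ entirely, then $\nu(E)<2t$. So a random bipartite graph of constant density has $\nu=O(\log K)$ with high probability.
2. A complete bipartite graph with a perfect matching removed has $\nu\le2$. The non-incidence graph of a projective plane has $\nu\le3$.

## 3 The Compatibility Constant

### 3.1 Definition and an Elementary Bound

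**Definition 2.** Taking the supremum over all sizes $n_k$ and all nonzero $\mathcal X$ of rank at most $R$, let
$$\Psi_R(\mathcal G)=\sup\frac{\|\mathcal X\|_{\mathscr A}^2}{4\|\mathcal X\|_F^2}.\tag{4}$$

A single view has $\Psi_R=R$. Suppose a bipartite graph has a vertex cover of size $q$. Its edges split into $q$ stars, and the views of each star form a matrix of rank at most $R$. Pad these matrices with zeros and add them. The Cauchy–Schwarz inequality gives
$$\Psi_R(\mathcal G)\le Rq,\qquad\text{and in particular}\quad\Psi_R(\mathcal G)\le RK/2.\tag{5}$$

### 3.2 Role in Estimation

**Proposition 1.** Let $\mathcal G$ be bipartite and let $\mathcal M$ have rank at most $R$. Let $\mathcal Y=\mathcal M+\mathcal W$, where the rectangular matrix of $\mathcal W$, padded with zeros, has spectral norm at most $\tau$.

(a) The Euclidean projection $\hat{\mathcal M}$ of $\mathcal Y$ onto $\{\mathcal X:\|\mathcal X\|_{\mathscr A}\le\|\mathcal M\|_{\mathscr A}\}$ satisfies
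$$\|\hat{\mathcal M}-\mathcal M\|_F^2\le2\tau\sqrt{\Psi_R}\,\|\mathcal M\|_F.$$

(b) Every $\hat{\mathcal M}$ of rank at most $R$ with $\|\hat{\mathcal M}-\mathcal Y\|_F\le\|\mathcal M-\mathcal Y\|_F$ satisfies
$$\|\hat{\mathcal M}-\mathcal M\|_F\le2\tau\sqrt{\Psi_{2R}}.$$
This constant is the best possible on every $\mathcal G$.

*Proof.* Let $\Delta=\hat{\mathcal M}-\mathcal M$. In (a), the projection inequality and (1) give $\|\Delta\|_F^2\le\langle\mathcal W,\Delta\rangle\le\tau\|\mathcal M\|_{\mathscr A}$. Now use (4).

In (b), the hypothesis is equivalent to $\|\Delta\|_F^2\le2\langle\mathcal W,\Delta\rangle$. By (1) and (3), the maximum of the right side over admissible $\mathcal W$ is $\tau\|\Delta\|_{\mathscr A}$. The possible differences $\Delta$ are exactly the collective matrices of rank at most $2R$, and these form a cone. Both claims follow. ∎

The constant also underlies the recovery theorem of [11]. Assumption 2 there requires an $\mathcal E$ with $\langle\mathcal E,\mathcal M\rangle=\|\mathcal M\|_{\mathscr A}$ whose squared entries are at most $\mu_1R/N^2$. There are at most $N^2/4$ entries, so
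$$\mu_1R\ge4\|\mathcal M\|_{\mathscr A}^2/\|\mathcal M\|_F^2.$$
That theorem asks for more than a constant times $\mu_1RN$ samples. For the worst $\mathcal M$ of rank $R$, it therefore either does not apply or asks for $\Omega(\Psi_RN)$ samples.

## 4 Main Results

### 4.1 Bounds Independent of the Number of Types

For positive integers $\nu$ and $R$, define
$$T(\nu,R)=\min\{2^R-1,\ R\,2^{\nu-1}\}\binom{\nu+R-1}{R},$$
and put $T=0$ if either argument is zero.

**Theorem 1.** Let $\mathcal G$ be bipartite and let $\nu=\nu(\mathcal G)$. For every $R\ge1$,
$$R\nu\le\Psi_R(\mathcal G)\le T(\nu,R).$$
In particular, $\Psi_1(\mathcal G)=\nu$.

The upper bound is $O_R(\nu^R)$ for fixed $R$, and $O_\nu(R^\nu)$ for fixed $\nu$. It requires no incoherence.

### 4.2 A Threshold at Rank Three

The lower bound $R\nu$ is exact if $R=1$ or $\nu=1$. It is also exact on forests, by (5) and König's theorem, since every matching in a forest can be ordered triangularly. The next theorem shows how far this formula extends.

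**Theorem 2.**

(a) Every bipartite graph, with $\nu=\nu(\mathcal G)$, satisfies
$$\Psi_2(\mathcal G)\le\big(1+56\lceil\log_2(\nu+1)\rceil\big)^2\,\nu.$$

(b) For infinitely many $K$, there is a bipartite graph on $K$ types with
$$\nu(\mathcal G)\le CK^{15/16}\sqrt{\log K}\qquad\text{and}\qquad\Psi_R(\mathcal G)\ge cRK\quad\text{for all }R\ge3.$$

On the graphs in (b), ranks one and two improve on (5) by a power of $K$, while every higher rank attains (5) up to a constant. These graphs can be made connected by adding, on each side, one type adjacent to the whole other side. This raises $\nu$ by at most two and does not lower $\Psi_R$.

### 4.3 Graphs with Odd Cycles

Let $\bar\vartheta(\mathcal G)$ be the Lovász theta number of the complement of $\mathcal G$. It lies between the clique number and the chromatic number, so it equals $2$ for bipartite graphs.

**Theorem 3.** Every graph satisfies
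$$\Psi_R\le\tfrac12(\bar\vartheta-1)^2\,T(\bar\nu,R),\qquad \bar\vartheta\le1+2\Psi_1^2,\qquad\bar\nu\le4^{\Psi_1}.$$
Consequently, the following are equivalent for any family of graphs:

(i) $\Psi_1$ is bounded on the family;

(ii) $\Psi_R$ is bounded on the family by a single polynomial in $R$;

(iii) both $\bar\nu$ and $\bar\vartheta$ are bounded on the family.

For example, complete graphs have $\bar\nu=2$, yet their constant is unbounded already at rank one.

### 4.4 Discussion and Directions for Future Work

The degree of the polynomial in Theorem 3(ii) must depend on the family. This follows from a theorem of Balla [4], which extends a construction of Alon and Szegedy [3]. For $t\ge3$ and all large $R$, it gives $m\ge R^{c\log t/\log\log t}$ nonzero vectors in $\mathbb R^R$ with an orthogonal pair between any two subsets of size $t+1$.

Take two copies of this set, and join two vectors if they are equal or orthogonal. Then $\nu\le2t+1$. The Gram matrix of the normalized vectors has rank at most $R$ and agrees with the identity on the pattern. Hence $\Psi_R\ge m$.

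We have not determined the optimal exponents. At rank three, the worst-case exponent of $\nu$ lies between $16/15$ and $3$. At rank two, we do not know whether a logarithm is needed. Our results control norms and estimation error. Whether a bound on $\nu$ also yields exact recovery by the atomic norm, without the sign assumption of [11], is a separate question.

## 5 Proofs

Lemmas 2, 3 and 4 are proved in the Appendix. The main steps are these.

1. For Theorem 1, we construct one ellipsoid of small trace in which every row can be completed. A random pivot column lowers either $\nu$ or the rank.
2. At rank two, the entries are weighted differences of real numbers. The order of the real line splits them into logarithmically many rank-one problems.
3. At rank three, the entries are signed distances between points and lines. One Fourier estimate shows both that $\Psi_3$ is large and that $\nu$ is small.

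We twice use the *dyadic decomposition* of $\{(s,t)\in\mathbb Z^2:0\le s<t<2^h\}$ into $h$ layers. A layer consists of the products (left half) × (right half) over all dyadic intervals of one length. The products within a layer have disjoint row sets and disjoint column sets.

### 5.1 Proof of Theorem 1

The lower bound is a case of the following lemma, which holds for all graphs.

**Lemma 1.** Let $(k_1,l_1),\dots,(k_m,l_m)$ be a triangular matching in the adjacency pattern of $\mathcal G$, with $l_1,\dots,l_m$ pairwise non-adjacent. Then $\Psi_R(\mathcal G)\ge Rm$.

*Proof.* Each $k_s$ has a neighbor among the $l_t$, so all $2m$ types are distinct. Take all $n_k=R$. Set $U_{k_s}=\epsilon^sI$ and $U_{l_s}=\epsilon^{-s}I$, and let the other factors vanish. The views $k_sl_s$ equal $I$, and all other views tend to zero with $\epsilon$. Thus $\|\mathcal X\|_F^2\to Rm$.

Any $Z$ feasible in (2) has $Rm$ disjoint pairs of indices with $Z_{ii}+Z_{jj}\ge2Z_{ij}=2$. Hence $\|\mathcal X\|_{\mathscr A}\ge2Rm$. ∎

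For a subspace $L\subseteq\mathbb R^J$ and a set $S\subseteq J$, let $\Pi_S$ be the orthogonal projection of $\mathbb R^S$ onto $L|_S=\{x|_S:x\in L\}$.

**Lemma 2.** If $\nu(E)\le\nu$ and $\dim L\le r$, there is a positive semidefinite $Q\in\mathbb R^{J\times J}$ with
$$\operatorname{tr}Q\le T(\nu,r)\qquad\text{and}\qquad Q[S_i]\succeq\Pi_{S_i}\ \text{ for every row }i.$$

Let $X$ have rank at most $R$. Apply Lemma 2 to its row space, and write $Q=BB^\top$. Let $x_i$ be row $i$ of $X$ restricted to $S_i$, and let $B_i$ consist of the rows of $B$ indexed by $S_i$. Then
$$x_ix_i^\top\preceq\|x_i\|^2\,\Pi_{S_i}\preceq\|x_i\|^2B_iB_i^\top.$$
It follows that $x_i=B_ia_i$ for some $a_i$ with $\|a_i\|\le\|x_i\|$. If $A$ has rows $a_i^\top$, then $AB^\top=X$ on $E$, and $\|AB^\top\|_*\le\|A\|_F\|B\|_F$. We obtain, for every pattern,
$$\|X\|_{*,E}^2\le T(\nu(E),R)\,\|X\|_E^2.\tag{6}$$
By (3), this proves Theorem 1. ∎

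### 5.2 Proof of Theorem 2(a)

Call two compact intervals of positive length *separated* if their distance is at least three times the length of the shorter one.

**Lemma 3.** Let $H_1,\dots,H_q$ be pairwise separated, and let $\sigma_r,\tau_r\in H_r$. With indices taken modulo $q$,
$$\prod_r|\sigma_r-\tau_r|\le\prod_r|\sigma_r-\tau_{r+1}|.$$

Let $X_{ij}=\langle u_i,v_j\rangle$ with $u_i,v_j\in\mathbb R^2$. Discard rows and columns whose vectors vanish, and then rows without neighbors. After a generic rotation of the plane, no coordinate of any vector is zero. We may therefore write
$$X_{ij}=\alpha_i\beta_j(s_i-t_j),\qquad\alpha_i,\beta_j\ne0.$$

**Step 1: reduction to $\nu$ row positions.** Order the columns by independent exponential clocks of rates $\beta_j^2$. Let $j(i)$ be the first neighbor of row $i$. It equals $j\in S_i$ with probability proportional to $\beta_j^2$. Write $X=X'+X''$, where
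$$X'_{ij}=\alpha_i\beta_j(s_i-t_{j(i)}),\qquad X''_{ij}=\alpha_i\beta_j(t_{j(i)}-t_j).$$
Then $\mathbb E\|X'\|_E^2=\|X\|_E^2$. Fix an order with $\|X'\|_E\le\|X\|_E$. Since $X'$ has rank at most one, (6) gives
$$\|X'\|_{*,E}\le\sqrt\nu\,\|X\|_E,\qquad\|X''\|_E\le2\|X\|_E.\tag{7}$$

List the distinct columns $j(i)$ from last to first, each with a row that selected it. This list is a triangular matching. So the numbers $z_i=t_{j(i)}$ take at most $\nu$ values.

**Step 2: decomposition into blocks.** Consider the entries of $X''$ with $z_i<t_j$. Those with $z_i>t_j$ are handled by reflecting the line, and the remaining entries vanish.

Let $\rho(t)\in\{0,\dots,\nu\}$ count the distinct values $z_i$ below $t$. Then $z_i<t_j$ exactly when $\rho(z_i)<\rho(t_j)$. The dyadic decomposition splits these positions into $h=\lceil\log_2(\nu+1)\rceil$ layers.

Fix a layer, with nonempty blocks $I_b\times J_b$. Let $H_b$ be the smallest interval containing all $z_i$ for $i\in I_b$ and all $t_j$ for $j\in J_b$. These intervals are disjoint and have positive length. Each fails to be separated from at most six intervals at least as long, three on either side. Greedy coloring in order of decreasing length gives seven classes of pairwise separated intervals.

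In block $b$, choose $\zeta_b$ with $z_i\le\zeta_b\le t_j$ throughout the block. Then
$$t_j-z_i=(\zeta_b-z_i)+(t_j-\zeta_b).$$
Each of the two terms has the form $f_ig_j$, with $f_i,g_j\ge0$ and $f_ig_j\le|z_i-t_j|$ on the blocks.

Counting two orientations, $h$ layers, seven colors and two terms, we have written $X''$ as a sum of at most $28h$ matrices $P$. Up to an overall sign, each equals $\alpha_i\beta_jf_ig_j$ on the blocks of one color and is zero elsewhere.

**Step 3: comparison with a rank-one matrix.** Fix such a $P$. For two of its blocks, possibly equal, put
$$\omega(b,b')=\max_{i\in I_b,\ j\in J_{b'}}\frac{f_ig_j}{|z_i-t_j|}.$$
Consider a cycle of distinct blocks $b_r$, and any $i_r\in I_{b_r}$ and $j_r\in J_{b_r}$. By Lemma 3,
$$\prod_rf_{i_r}g_{j_{r+1}}=\prod_rf_{i_r}g_{j_r}\le\prod_r|z_{i_r}-t_{j_r}|\le\prod_r|z_{i_r}-t_{j_{r+1}}|.$$
So the product of $\omega$ around any cycle is at most one. Let $\lambda_b$ be the largest product of $\omega$ along a walk ending at $b$, with the empty walk counting as one. Then $1\le\lambda_b<\infty$ and $\lambda_b\,\omega(b,b')\le\lambda_{b'}$.

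Define
$$\tilde P_{ij}=(\alpha_if_i\lambda_b)(\beta_jg_j/\lambda_{b'})\qquad(i\in I_b,\ j\in J_{b'}),$$
and set all other rows and columns to zero. This matrix has rank at most one and satisfies $|\tilde P_{ij}|\le|X''_{ij}|$ everywhere. By (6), it agrees on $E$ with a matrix $A$ of nuclear norm at most $\sqrt\nu\,\|X''\|_E$.

Set $A$ to zero outside the blocks $I_b\times J_b$. This is an average over simultaneous sign changes of the rows and columns of each block, so it does not increase the nuclear norm. The result agrees with $\pm P$ on $E$. Hence $\|P\|_{*,E}\le\sqrt\nu\,\|X''\|_E$.

Summing over the pieces and using (7) gives $\|X\|_{*,E}\le(1+56h)\sqrt\nu\,\|X\|_E$. ∎

### 5.3 Proof of Theorem 2(b)

**The graph.** Let $n\ge16$ be a power of two and let $\delta=n^{-2}$. The row types are *lines* and the column types are *points*:
$$\ell=(a,b)\in\delta\mathbb Z^2\cap[0,1)^2,\qquad p=(x,y)\in\delta\mathbb Z^2\cap\big([0,1)\times[-1,3)\big).$$
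Thus $K=5n^4$. Put $\Phi(\ell,p)=y-ax-b$.

With $\bar a=\lfloor na\rfloor/n$ and $\bar x=\lfloor nx\rfloor/n$, define
$$\xi=\Big\lfloor\frac{y-\bar ax}{\delta}\Big\rfloor,\qquad\eta=\Big\lfloor\frac{b+(a-\bar a)\bar x}{\delta}\Big\rfloor.$$
Join $\ell$ to $p$ when $|\xi-\eta|\le8$, and call this pattern $E$.

The two numerators differ by $\Phi+(a-\bar a)(x-\bar x)$, and the last product lies in $[0,\delta)$. So $|\xi-\eta-\Phi/\delta|<2$, and
$$|\Phi(\ell,p)|\le6\delta\ \Longrightarrow\ (\ell,p)\in E\ \Longrightarrow\ |\Phi(\ell,p)|\le10\delta.\tag{8}$$
Edges are therefore near-incidences. The purpose of the rounding is to keep a triangular matching from concentrating in a small region.

**Lemma 4.** Let $g$ be smooth and compactly supported, with $\int g=0$. For $\delta\le w\le1$, the matrix $[g(\Phi(\ell,p)/w)]_{\ell,p}$ has spectral norm at most $C_g\,w^{3/2}\delta^{-2}$, where $C_g$ depends only on $g$.

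**The constant is large.** The matrix $X=[\Phi(\ell,p)/\delta]$ has rank at most three. For each of the $n^6$ triples $(a,b,x)$, at most 21 values of $y$ give an edge. By (8), $\|X\|_E^2\le2100\,n^6$.

Fix a smooth odd $g$ that is supported in $[-3,3]$, nonnegative on $[0,\infty)$, and equal to one on $[1,2]$. Let $Y=[g(\Phi/\delta)]$. By (8), $Y$ vanishes outside $E$. By Lemma 4, $\|Y\|_2\le Cn$.

All terms of $\langle X,Y\rangle$ are nonnegative, and each triple $(a,b,x)$ has a $y$ with $\Phi/\delta\in[1,2)$. Hence $\langle X,Y\rangle\ge n^6$, and (1) gives $\|X\|_{*,E}\ge cn^5$. Thus $\Psi_3\ge cn^4$. Repeating the argument with $X\otimes I_t$ and $Y\otimes I_t$, where $t=\lfloor R/3\rfloor$, gives $\Psi_R\ge cRK$ for all $R\ge3$.

**Triangular matchings are short.** Let $(\ell_1,p_1),\dots,(\ell_m,p_m)$ be a triangular matching. Its lines are distinct and its points are distinct, so $m\le n^4$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $[-5,5]$ and is supported in $[-6,6]$. Define
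$$\Sigma(w)=\frac1w\sum_{i\le j}\chi\big(\Phi(\ell_i,p_j)/w\big).$$
We bound $\Sigma(1/n)$ from both sides.

*Upper bound.* By (8), only the terms with $i=j$ contribute at $w=\delta$. So $\Sigma(\delta)\le mn^2$.

The function $g(t)=\chi(t)-2\chi(2t)$ has integral zero, and
$$\Sigma(w)-\Sigma(w/2)=\frac1w\sum_{i\le j}G_{ij},\qquad G_{ij}=g\big(\Phi(\ell_i,p_j)/w\big).$$
Here $G$ is a submatrix of the matrix in Lemma 4. Its diagonal contributes at most $m\|G\|_2$ in absolute value. So does each dyadic layer, because a block $I\times J$ contributes at most $\sqrt{|I||J|}\,\|G\|_2$. There are $O(\log n)$ layers, so
$$|\Sigma(w)-\Sigma(w/2)|\le Cm\,n^4w^{1/2}\log n.$$
Summing over $w=2\delta,4\delta,\dots,1/n$ gives
$$\Sigma(1/n)\le Cm\,n^{7/2}\log n.\tag{9}$$

*Lower bound.* Partition the lines into $n^2$ half-open grid squares of side $1/n$, and the points into $4n^2$ such squares. Let $L_k$ and $P_k$ be the squares containing $\ell_k$ and $p_k$.

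On a product $L\times P$ of squares, $\bar a$ and $\bar x$ are constant. Thus $\eta$ depends only on the line, while $\xi$ depends only on the point and takes at most $2n+1$ values. Suppose $k<k'$ had the same pair of squares and the same value of $\xi$. Then $\ell_k$ would be adjacent to $p_{k'}$, which is impossible. So each pair $(L,P)$ occurs for at most $3n$ indices.

Call $k$ *good* if both of the following hold:

- at least $m/(4n^2)$ indices $i\le k$ have $\ell_i\in L_k$;
- at least $m/(16n^2)$ indices $j\ge k$ have $p_j\in P_k$.

Counting square by square, each condition fails for at most $m/4$ indices. So there are at least $m/2$ good indices, and they occupy at least $m/(6n)$ distinct pairs of squares.

Choose one good index $k$ from each such pair of squares. It supplies at least $m^2/(64n^4)$ pairs $i\le j$ with $\ell_i\in L_k$ and $p_j\in P_k$. Different pairs of squares supply different pairs $(i,j)$. All of them satisfy
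$$|\Phi(\ell_i,p_j)|\le|\Phi(\ell_k,p_k)|+4/n\le10\delta+4/n\le5/n.$$
Therefore
$$\Sigma(1/n)\ge n\cdot\frac m{6n}\cdot\frac{m^2}{64n^4}=\frac{m^3}{384\,n^4}.$$
With (9), this gives $m\le Cn^{15/4}\sqrt{\log n}\le CK^{15/16}\sqrt{\log K}$. ∎

### 5.4 Proof of Theorem 3

We use two descriptions of $\bar\vartheta=\bar\vartheta(\mathcal G)$ due to Lovász [14].

- It is the maximum of $\sum_{k,l}B_{kl}$ over matrices $B\succeq0$ of trace one that vanish on distinct non-adjacent pairs.
- There is a matrix $\Theta\succeq0$ with diagonal entries $\bar\vartheta-1$ and with $\Theta_{kl}=-1$ on every edge.

The first shows that $\bar\vartheta$ is monotone under induced subgraphs. It also shows that $\bar\vartheta$ is subadditive over a vertex partition $V_1,V_2,\dots$. Indeed, the triangle inequality for Gram vectors of an optimal $B$ gives
$$\bar\vartheta^{1/2}\le\sum_t\big(\bar\vartheta(\mathcal G[V_t])\operatorname{tr}B[V_t]\big)^{1/2}\le\Big(\sum_t\bar\vartheta(\mathcal G[V_t])\Big)^{1/2}.$$

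**The bound on $\Psi_R$.** Stack the factors of $\mathcal X$ into a matrix $U$. Apply (6) to $UU^\top$, on the $N\times N$ pattern containing every view in both orientations. After symmetrizing, we obtain a symmetric completion $A$ with
$$\|A\|_*^2\le2T(\bar\nu,R)\,\|\mathcal X\|_F^2.$$
Split it into positive and negative parts, $A=A_+-A_-$. Extend $\Theta$ from types to instances by repeating rows and columns, and set $Z=A_++\Theta\circ A_-$, where $\circ$ is the entrywise product.

By the Schur product theorem, $Z\succeq0$. It agrees with $A$ on all views. Since $\bar\vartheta\ge2$, its trace is at most $(\bar\vartheta-1)\|A\|_*$. This proves the first inequality.

**Neighborhoods.** Let $H$ be the graph induced on the neighbors of a non-isolated type $k$. We claim that
$$\bar\vartheta(H)\le\Psi_1(\mathcal G).\tag{10}$$
Let $B$ be optimal for $H$, and put $x_l=\sqrt{B_{ll}}$, so that $\|x\|=1$. On the support $S$ of $x$, the matrix $D_{ll'}=B_{ll'}/(x_lx_{l'})$ is positive semidefinite with unit diagonal. It satisfies $x^\top Dx=\bar\vartheta(H)$.

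Give every type one instance. Take $U_k=1/\epsilon$, take $U_l=\epsilon x_l$ for $l\in S$, and let the other factors vanish. As $\epsilon\to0$, these rank-one collective matrices converge to an $\mathcal X$ whose only nonzero views are $X_{kl}=x_l$. In particular, $\|\mathcal X\|_F=1$.

Let $Z$ be feasible in (2) for $\mathcal X$. At each off-diagonal position of $S\times S$, either $D$ or $Z$ vanishes. Also $Z[S]\succeq xx^\top/Z_{kk}$, by taking a Schur complement. Hence
$$\operatorname{tr}Z\ge Z_{kk}+\langle D,Z[S]\rangle\ge Z_{kk}+\bar\vartheta(H)/Z_{kk}\ge2\bar\vartheta(H)^{1/2}.$$
Continuity of the atomic norm now gives (10).

**The bound on $\bar\vartheta$.** Take an inclusion-maximal induced matching of $\mathcal G$. By Lemma 1 it has at most $\Psi_1$ edges. By maximality, the types outside the neighborhoods of its endpoints form an independent set, whose $\bar\vartheta$ is at most one. Subadditivity and (10) give $\bar\vartheta\le1+2\Psi_1^2$.

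**The bound on $\bar\nu$.** Let $s=\lfloor\Psi_1\rfloor$. By (10), $\mathcal G$ has no clique of size $s+2$. By Lemma 1, the columns of a triangular matching contain no independent set of size $s+1$. The Erdős–Szekeres bound on Ramsey numbers gives $\bar\nu<\binom{2s+1}{s}\le4^s$.

Finally, the first inequality shows that (iii) implies (ii), and the other two show that (i) implies (iii). That (ii) implies (i) is immediate. ∎

## Appendix A. Proof of Lemma 2

We use induction on $\nu+r$. If either is zero, take $Q=0$. Otherwise delete the columns without neighbors and restrict $L$ accordingly; the final matrix is padded with zeros. Since $T$ is nondecreasing, we may assume $\dim L=r$.

**The pivot.** Let the columns of $V$ be an orthonormal basis of $L$, and let $v_j$ be the rows of $V$. Choose a column $j$ of the pattern with probability $\|v_j\|^2/r$. Induction supplies two matrices.

- The rows not adjacent to $j$ form a pattern whose triangular matchings have length at most $\nu-1$, since any edge at $j$ can be appended to such a matching. Let $Q'_j$ serve these rows and the space $L$, with trace at most $T(\nu-1,r)$.
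- The space $L_j=\{x\in L:x_j=0\}$ has dimension $r-1$. Let $Q''_j$ serve all rows and the space $L_j$, with trace at most $T(\nu,r-1)$.

Let $Q'=\mathbb E\,Q'_j$ and $Q''=\mathbb E\,Q''_j$.

**One row.** Fix a row with neighborhood $S$. Write $\Pi=\Pi_S$ and $A=(VV^\top)[S]$. Then $A=\Pi A\Pi$ and $0\preceq A\preceq I$. The pivot lies in $S$ with probability $p=\operatorname{tr}A/r$.

For $j\in S$, put $z_j=\Pi e_j$, where $e_j$ is a standard basis vector. Then
$$\sum_{j\in S}z_jz_j^\top=\Pi,\qquad\|v_j\|^2=z_j^\top Az_j,$$
and $z_j=0$ exactly when $v_j=0$. For a pivot $j\in S$, the space $L_j|_S$ is the orthogonal complement of $z_j$ in $L|_S$. So $Q''_j[S]\succeq\Pi-z_jz_j^\top/\|z_j\|^2$. For a pivot $j\notin S$, we have $Q'_j[S]\succeq\Pi$. Averaging gives
$$Q'[S]\succeq(1-p)\Pi,\qquad Q''[S]\succeq p\Pi-D/r,\tag{11}$$
where
$$D=\sum_{j\in S,\ z_j\ne0}\frac{z_j^\top Az_j}{\|z_j\|^2}\,z_jz_j^\top.$$

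We need two bounds on $D$:
$$D\preceq\Pi,\qquad D\preceq\tfrac12\big(A+(\operatorname{tr}A)\Pi\big).\tag{12}$$
The first follows from $A\preceq I$. The second is linear in $A$, so it suffices to take $A=uu^\top$ and test against $x$, where $u$ and $x$ are unit vectors in the range of $\Pi$. With $H=(ux^\top+xu^\top)/2$,
$$x^\top Dx=\sum_j\frac{(z_j^\top Hz_j)^2}{\|z_j\|^2}\le\sum_j\|Hz_j\|^2=\|H\|_F^2=\frac{1+\langle u,x\rangle^2}{2},$$
as required.

**First choice of $Q$.** Take $Q=VV^\top/r+Q'+2Q''$. By (11) and (12),
$$Q[S]\succeq A/r+(1+p)\Pi-(A+rp\Pi)/r=\Pi.$$
Its trace is at most
$$1+(2^r-1)\binom{\nu+r-2}{r}+(2^r-2)\binom{\nu+r-2}{r-1}\le(2^r-1)\binom{\nu+r-1}{r}.$$
This settles the case $r=1$.

**Second choice of $Q$.** For $r\ge2$, take $Q=\frac r{r-1}(Q'+Q'')$. By (11) and $D\preceq\Pi$, we again have $Q[S]\succeq\Pi$. Since $r/(r-1)\le2$, its trace is at most
$$r2^{\nu-1}\binom{\nu+r-2}{r}+r2^{\nu-1}\binom{\nu+r-2}{r-1}=r2^{\nu-1}\binom{\nu+r-1}{r}.$$

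Neither choice depends on the row. The one with smaller trace proves the lemma. ∎

## Appendix B. Proof of Lemma 3

We use induction on $q$. For $q=1$ there is equality. Otherwise let $H_r$ be a shortest interval, of length $\lambda$. Put $d=|\sigma_{r-1}-\tau_r|$ and $d'=|\sigma_r-\tau_{r+1}|$. Both are at least $3\lambda$, so
$$|\sigma_r-\tau_r|\,|\sigma_{r-1}-\tau_{r+1}|\le\lambda(d+\lambda+d')\le\big(\tfrac13+\tfrac19+\tfrac13\big)dd'\le dd'.$$
Combine this with the inductive inequality for the cycle with $H_r$ removed. ∎

## Appendix C. Proof of Lemma 4

**The continuous estimate.** Let $F(a,b)$ and $H(x,y)$ be bounded and compactly supported. Let $\tilde F$ and $\tilde H$ be their Fourier transforms in the second variable. Fourier inversion of $g$ gives
$$\iint g(\Phi/w)\,FH=\int w\,\hat g(w\lambda)\left[\iint e^{-2\pi i\lambda ax}\,\tilde F(a,\lambda)\,\tilde H(x,-\lambda)\,da\,dx\right]d\lambda.$$
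By Plancherel's theorem, the kernel $e^{-2\pi i\lambda ax}$ has operator norm $|\lambda|^{-1/2}$ on $L^2(\mathbb R)$. The function $\hat g$ is bounded and smooth, and $\hat g(0)=0$. So $|\hat g(t)|\le C_g|t|^{1/2}$. Cauchy–Schwarz in $\lambda$, followed by Plancherel's theorem, yields
$$\left|\iint g(\Phi/w)\,FH\right|\le C_g\,w^{3/2}\|F\|_{L^2}\|H\|_{L^2}.\tag{13}$$
The same bound holds for each derivative of $g$, since these also have integral zero.

**Passing to the grid.** Every smooth function of one variable satisfies
$$G(t)=\frac1\delta\int_t^{t+\delta}\Big(G(s)-\frac{t+\delta-s}{\delta}\cdot\delta G'(s)\Big)\,ds.$$
Apply this identity to $G=g(\Phi/w)$ in each of the variables $a,b,x,y$. For vectors $u$ and $v$, it expresses $\sum_{\ell,p}u_\ell v_pG(\ell,p)$ as a sum of sixteen terms
$$\pm\,\delta^{-4}\iint\big(\delta^{|\alpha|}\partial^\alpha G\big)\,F_\alpha H_\alpha,\qquad\alpha\in\{0,1\}^4.$$
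Here $F_\alpha$ is supported on the disjoint cells $\ell+[0,\delta)^2$ and is bounded by $|u_\ell|$ on the cell of $\ell$. Hence $\|F_\alpha\|_{L^2}\le\delta\|u\|$. Likewise $\|H_\alpha\|_{L^2}\le\delta\|v\|$.

Since $\delta\le w\le1$, each $\delta^{|\alpha|}\partial^\alpha G$ is a combination of at most two functions $a^sx^tg^{(k)}(\Phi/w)$. In these, $s,t\in\{0,1\}$ and $k\le4$, and the coefficients are at most one in absolute value. The factors $a^s$ and $x^t$ lie in $[0,1]$ on the supports, so they can be absorbed into $F_\alpha$ and $H_\alpha$. By (13), the whole sum is at most $C_g\,w^{3/2}\delta^{-2}\|u\|\|v\|$ in absolute value, after enlarging $C_g$. ∎
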